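# Optimal investment with bounded position-conditional VaR: the exact exponent for small risk limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We maximise a power utility with exponent $0<\gamma<1$ in a Black–Scholes market with deterministic coefficients and nonzero market price of risk. At every date the Value-at-Risk at level $\alpha<1/2$, computed conditionally on the history of the portfolio weights, must not exceed a fraction $\zeta$ of the riskless wealth. We prove that, as $\zeta\to0$, the best gain over the bond is $\zeta^{\kappa+o(1)}$ for an explicit $\kappa=\kappa(\alpha)\in(0,1)$, and we find the order of the error in the exponent. The strategy of Chouaf and Pergamenchtchikov has a gain of order $\zeta$.

## 1 Introduction

This paper asks how much expected utility an investor can gain under a tight Value-at-Risk (VaR) limit that holds throughout the investment period.

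Limits at maturity were studied by Basak and Shapiro [1] and by Emmer, Klüppelberg and Korn [9]. Chen, Nguyen and Stadje [3] allow several dates. Cuoco, He and Isaenko [6] bound a forward-looking VaR which is recomputed continuously. Klüppelberg and Pergamenchtchikov [11] bound the VaR of the wealth accumulated since time zero, at all dates, for nonrandom strategies.

Chouaf and Pergamenchtchikov [4] extend the last problem to random strategies. To do so, they let the quantile of the wealth be a random variable, measurable with respect to the history of the strategy. They then replace the resulting VaR by an upper bound. When the market price of risk is not too large, their optimal strategy turns out to be nonrandom. Its gain over the bond is of order $\zeta$ for a small risk limit $\zeta$.

The definition in [4] admits several random quantiles. Only one of them remains correct given every event in the history of the strategy, namely the conditional quantile. It is the figure computed by a supervisor who knows the model and the trading rule, and who observes the portfolio weights but not the wealth. For this quantile we determine how far the result of [4] can be improved.

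- Under the assumption of [4], its strategy is suboptimal whenever the limit excludes Merton's strategy.
- For small $\zeta$, an explicit strategy gains at least $\zeta^{\kappa}\exp(c\sqrt{\ln(1/\zeta)})$, where $0<\kappa<1$ and $c>0$.
- For small $\zeta$, no strategy gains more than $\zeta^{\kappa}\exp(C\sqrt{\ln(1/\zeta)})$.

Portfolio insurance also satisfies the constraint, but cannot achieve an exponent below one. To our knowledge, neither the exponent $\kappa$ nor the conditional problem has been studied before.

The difficulty is that trading discloses information. A plain stop-loss tells the supervisor that a loss has occurred. Our strategy hides its stop-losses among other liquidations, made when the loss is exactly at the permitted level.

Several ingredients are classical. Pooling bad states with good ones is the basic device of Bayesian persuasion [10]. The link between square-root boundaries and confluent hypergeometric functions is due to Breiman [2] and Shepp [13], and Davis [7] used self-similar test functions of this kind to prove sharp martingale inequalities. Independence of the exit time and exit position is a standard property of quasi-stationary laws [5].

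Section 2 describes the market and Section 3 states the results. Section 4 contains the proofs, which use three lemmas from the Appendix.

## 2 The model

The market consists of a bond and $d$ stocks with prices
$$
dS_0(t)=r_tS_0(t)\,dt,\qquad dS_i(t)=S_i(t)\Big(\mu_i(t)\,dt+\sum_{j=1}^d\sigma_{ij}(t)\,dW_j(t)\Big).
$$
Here $W$ is a standard Brownian motion with augmented filtration $(\mathcal F_t)$. The coefficients are deterministic and càdlàg, and $\sigma_t$ is invertible for almost all $t$. Put
$$
\theta_t=\sigma_t^{-1}(\mu_t-r_t\mathbf 1),\quad R_t=\int_0^tr_u\,du,\quad (y,\theta)_t=\int_0^ty_u'\theta_u\,du,\quad \|y\|_t^2=(y,y)_t .
$$
Throughout the paper we assume
$$
0<\Theta:=\|\theta\|_T<\infty,\qquad 0<\gamma<1,\qquad 0<\alpha<1/2,\qquad 0<\zeta<1. \tag{2.1}
$$

Portfolio weights $\pi_t$ are described by the control $y_t=\sigma_t'\pi_t$. Let $\mathcal Y$ be the class of progressively measurable $y$ with $\|y\|_T<\infty$ a.s. For an initial endowment $x>0$ the wealth is $X^y_t=xe^{R_t}\widetilde X_t$, where
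$$
\widetilde X_t=e^{(y,\theta)_t}\mathcal E_t(y),\qquad \mathcal E_t(y)=\exp\Big(\int_0^ty_u'\,dW_u-\tfrac12\|y\|_t^2\Big).
$$
Maximising $\mathbf E(X_T^y)^\gamma$ amounts to maximising the *gain over the bond*
$$
\Delta(y)=\mathbf E\,\widetilde X_T^{\,\gamma}-1 .
$$
We also set
$$
a=-\ln(1-\zeta),\qquad Y_t=a+\ln\widetilde X_t .
$$
Thus $Y_t<0$ exactly when the loss relative to the bond exceeds $\zeta xe^{R_t}$. The symbols $\Phi$, $\varphi$ and $z_\alpha$ denote the standard normal distribution function, density and $\alpha$-quantile.

## 3 Optimisation problems

### 3.1 The problem with an upper bound for VaR

Let $\mathcal F_t^y=\sigma\{y_s,\ s\le t\}$, completed by the null sets. Definition 1 of [4] sets $\mathrm{VaR}_t=xe^{R_t}-Q_t$, where
$$
Q_t\text{ is }\mathcal F_t^y\text{-measurable and the }\alpha\text{-quantile of }X_t^y/Q_t\text{ equals }1. \tag{3.1}
$$
The choice made there is
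$$
Q_t=x\exp\Big(R_t+(y,\theta)_t-\tfrac12\|y\|_t^2+\hat z_t\|y\|_t\Big), \tag{3.2}
$$
where $\hat z_t$ is the $\alpha$-quantile of $\|y\|_t^{-1}\int_0^ty'\,dW$. Replacing $\hat z_t$ by $\min(\hat z_t,z_\alpha)$ gives an upper bound $\mathrm{VaR}^*_t$.

**Theorem 1** ([4, Theorem 3]). *Assume $|z_\alpha|\ge2\Theta$, and let $g>0$ solve*
$$
g^2/2+(|z_\alpha|-\Theta)\,g=a. \tag{3.3}
$$
*Under the constraint that a.s. $\mathrm{VaR}_t^*\le\zeta xe^{R_t}$ on $[0,T]$, the gain is maximised by*
$$
y_t^*=\min\Big(\frac g\Theta,\frac1{1-\gamma}\Big)\theta_t .
$$

For small $\zeta$ a direct computation gives
$$
\Delta(y^*)=e^{\gamma(g\Theta-(1-\gamma)g^2/2)}-1\sim\frac{\gamma\Theta}{|z_\alpha|-\Theta}\,\zeta\qquad(\zeta\to0). \tag{3.4}
$$

### 3.2 The problem with the conditional quantile

**Definition 1.** The *position-conditional VaR* is $xe^{R_t}-Q_t$, where
$$
Q_t=\inf\{z\ge0:\ \mathbf P(X_t^y\le z\mid\mathcal F_t^y)\ge\alpha\}. \tag{3.5}
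$$
A control $y\in\mathcal Y$ is *feasible* if, for every $t\in[0,T]$, this VaR is a.s. at most $\zeta xe^{R_t}$. We write $\Delta^*(\zeta)$ for the supremum of $\Delta(y)$ over feasible controls.

**Remark 1.** The variable (3.5) satisfies (3.1). It is the only one which does so under $\mathbf P(\cdot\mid A)$ for every $A\in\mathcal F_t^y$ of positive probability. Indeed, this requirement says that a.s.
$$
\mathbf P(X_t^y\le zQ_t\mid\mathcal F_t^y)<\alpha\le\mathbf P(X_t^y\le Q_t\mid\mathcal F_t^y)\quad\text{for all rational }z<1,
$$
which characterises (3.5). For nonrandom $y$, both (3.2) and (3.5) are the ordinary quantile. In particular, the control $y^*$ of Theorem 1 is feasible.

For random $y$, both the ordinary quantile and (3.2), read with $0/0=0$, can be evaded by tossing a coin. An investor who plays $y=\theta$ with probability $\alpha/2$, and otherwise holds the bond, has nonpositive VaR under either. Conditioning removes this possibility.

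Feasibility implies
$$
\mathbf P(Y_t<0\mid\mathcal F_t^y)\le\alpha\quad\text{a.s.},\qquad 0\le t\le T. \tag{3.6}
$$
Conversely, (3.6) with strict inequality implies feasibility. Our upper bounds use only (3.6), and the strategies we construct satisfy it strictly.

**Theorem 2.** *Assume (2.1) and $|z_\alpha|\ge2\Theta$. If $g<\Theta/(1-\gamma)$, that is, if $y^*$ differs from Merton's control $\theta/(1-\gamma)$, then $\Delta^*(\zeta)>\Delta(y^*)$.*

To measure the improvement, let $\kappa=\kappa(\alpha)\in(0,1)$ be the solution of
$$
(1-\alpha)\int_0^\infty\Big[{}_1F_1\Big(-\frac\kappa2;\frac12;\frac{z^2}2\Big)\Big]^+e^{-z^2/2}\,dz
=\alpha\,\frac{\Gamma\big(\frac{1-\kappa}2\big)}{\sqrt2\,\Gamma\big(1-\frac\kappa2\big)}, \tag{3.7}
$$
where ${}_1F_1$ is Kummer's function. By Lemma A.1 the solution is unique, and it decreases from $1$ to $0$ as $\alpha$ increases from $0$ to $1/2$. Numerically, $\kappa(0.05)\approx0.94$ and $\kappa(0.3)\approx0.51$.

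The next two theorems need no relation between $z_\alpha$ and $\Theta$. In both, the meaning of "sufficiently small" depends on $\alpha$, $\gamma$ and $\Theta$.

**Theorem 3.** *Assume (2.1). There is $c_1=c_1(\alpha)>0$ such that, for all sufficiently small $\zeta$, some feasible control with $|y_t|\le2|\theta_t|$ satisfies*
$$
\Delta(y)\ge\zeta^\kappa\exp\big(c_1\Theta\sqrt{\ln(1/\zeta)}\big).
$$
*This control follows a nonrandom schedule up to a stopping time and vanishes afterwards.*

**Theorem 4.** *Assume (2.1). There is $C=C(\alpha)$ such that every feasible control satisfies*
$$
\mathbf E\|y\|_T^p\le\frac C{\kappa-p}\exp\Big(\frac{C\,\Theta^2}{\kappa-p}\Big)\,a^p,\qquad 0<p<\kappa. \tag{3.8}
$$
*Moreover, there is $c_2=c_2(\alpha)$ such that, for all sufficiently small $\zeta$,*
$$
\Delta^*(\zeta)\le\zeta^\kappa\exp\big(c_2\Theta\sqrt{\ln(1/\zeta)}\big). \tag{3.9}
$$

Together with (3.4), these theorems give the size of the possible improvement.

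**Corollary 1.** *Under (2.1), for all sufficiently small $\zeta$,*
$$
c_1\Theta\le\frac{\ln\big(\zeta^{-\kappa}\Delta^*(\zeta)\big)}{\sqrt{\ln(1/\zeta)}}\le c_2\Theta .
$$
*If also $|z_\alpha|\ge2\Theta$, then $\Delta^*(\zeta)/\Delta(y^*)=\zeta^{\kappa-1+o(1)}\to\infty$ as $\zeta\to0$.*

This does not contradict Theorem 1, which concerns $\mathrm{VaR}^*$. We do not determine the best constants $c_1,c_2$, nor an exact optimiser for fixed $\zeta$.

**Remark 2.** Conditioning on $\mathcal F_t$ instead of $\mathcal F_t^y$ gives the portfolio insurance constraint $\widetilde X_t\ge1-\zeta$. Under it, $\xi=(\widetilde X_T-1)^+$ has risk-neutral expectation at most $\zeta$. For $\gamma\le q<1$ we have $(1+\xi)^\gamma-1\le\xi^q$, so Hölder's inequality gives $\Delta(y)=O(\zeta^q)$ for every such $q$. An exponent below one therefore requires that the wealth be partly hidden.

## 4 Proofs

### 4.1 Proof of Theorem 2

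Put $n_t=\|\theta\|_t/\Theta$. Under $y^*$ we have $\mathbf P(Y_t<0)=P(n_t)$, where $P(0)=0$ and
$$
P(n)=\Phi\Big(-\frac a{gn}-\Big(\Theta-\frac g2\Big)n\Big).
$$
By (3.3), $P(1)=\alpha$, and on $(0,1]$ the argument of $\Phi$ has derivative at least $|z_\alpha|-2\Theta+g>0$.

Choose $t_1$ with $n_{t_1}=1/2$ and use $y^*$ on $[0,t_1]$. For large $l$ let $A=\{Y_{t_1}>l\}$ and $\varepsilon=\mathbf P(A)>0$. Choose $t_2>t_1$ with $P(n_{t_2})=\alpha(1-2\varepsilon)$. Then $n_{t_2}=1-O(\varepsilon)$ as $l\to\infty$. After $t_1$, use Merton's control on $A$ and $y_t^*\mathbf 1_{\{t\le t_2\}}$ on $A^c$.

For $t\le t_1$ the field $\mathcal F_t^y$ is trivial and $\mathbf P(Y_t<0)\le P(1/2)<\alpha$. For $t>t_1$ we have $\mathcal F_t^y\subset\sigma(A)$ up to null sets, and
$$
\mathbf P(Y_t<0\mid A^c)\le\frac{\alpha(1-2\varepsilon)}{1-\varepsilon}<\alpha,\qquad
\lim_{l\to\infty}\ \sup_{t>t_1}\mathbf P(Y_t<0\mid A)=0 .
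$$
So the control is feasible for large $l$.

Consider the expected $\gamma$-th power of the growth factor of $\widetilde X$ on $[t_1,T]$. Passing from $y^*$ to Merton's control raises it by a constant $c>0$. Stopping $y^*$ at $t_2$ lowers it by $O(\varepsilon)$. By independence of increments,
$$
\Delta(y)-\Delta(y^*)\ge c\,e^{\gamma(l-a)}\varepsilon-O(\varepsilon),
$$
which is positive for large $l$. $\square$

### 4.2 Proof of Theorem 3

With $k=k(\alpha)$ from Lemma A.1, set
$$
L=\ln(1/a),\qquad \delta=\frac{\Theta}{2\sqrt L},\qquad p=\kappa-k\delta .
$$
Section A.1 attaches to $(p,\delta)$ a number $b>0$, a function $\psi$, and a probability density $u$ on $(-b,\infty)$. For small $\zeta$, the mass $\beta$ that $u$ gives to the negative half-line is less than $\alpha$. Put
$$
z_0=|z_{\alpha/4}|,\qquad v_0=(a/z_0)^2,\qquad v_1=\Theta^2/4,\qquad s_1=\tfrac12\ln(v_1/v_0)=L+O(1).
$$

*Step 1: the schedule.* Hold only the bond until a time $t_0$ with $\|\theta\|_{t_0}^2=\Theta^2/4$. From $W_1(t_0)$ construct two independent variables: $V$, uniform on $(0,1)$, and $\mathbf e$, standard exponential. Let
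$$
j(v)=\frac12+\frac{\delta}{2\sqrt v}\,\mathbf 1_{\{v>v_0\}} .
$$
Set $v(t)=0$ for $t\le t_0$, and afterwards define $v(t)$ by
$$
\int_0^{v(t)}j(w)^2\,dw=\|\theta\|_t^2-\|\theta\|_{t_0}^2
$$
until the first time $t_1$ at which $v(t_1)=v_1$. For $t\ge t_1$ keep $v(t)=v_1$. We have $t_1<T$ for small $\zeta$, because
$$
\int_0^{v_1}j(w)^2\,dw\le v_1/2+\delta^2s_1\longrightarrow 3\Theta^2/8<3\Theta^2/4 .
$$

Let $\bar y_t=\theta_t/j(v(t))$ on $(t_0,t_1]$ and $\bar y_t=0$ elsewhere. Then
$$
|\bar y_t|\le2|\theta_t|,\qquad |\bar y_t|^2dt=dv(t),\qquad \bar y_t'\theta_t\,dt=j(v(t))\,dv(t).
$$
Hence under $\bar y$ we have $Y_t=\bar Y(v(t))$, where
$$
\bar Y(v)=a+B_v+\delta(\sqrt v-\sqrt{v_0})^+
$$
and $B$ is a Brownian motion independent of $\mathcal F_{t_0}$. We extend $B$ independently beyond $v_1$. The strategy will not use the extension.

For $v=v_0e^{2s}$ put $Z_s=\bar Y(v)/\sqrt v$. Then, for another Brownian motion $\widetilde B$,
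$$
dZ_s=(\delta-Z_s)\,ds+\sqrt2\,d\widetilde B_s,\qquad Z_0\sim\mathcal N(z_0,1).
$$

*Step 2: the liquidation rule.* The ratio $u(z)/\varphi(z-z_0)$ is proportional to $\psi(z)e^{(\delta-z_0)z}$. The function $\psi$ vanishes below $-b$ and satisfies $\psi(z)\le1+\psi'(0+)z^+$. Since $(p,\delta)\to(\kappa,0)$, the ratio is bounded uniformly for small $\zeta$. Choose $q_0\in(0,1/2]$, independent of $\zeta$, such that $q_0u(z)\le\varphi(z-z_0)$ for all $z$. The event
$$
A_0=\{V<q_0u(Z_0)/\varphi(Z_0-z_0)\}
$$
has probability $q_0$, and given $A_0$ the variable $Z_0$ has density $u$.

Let $\ell$ be the semimartingale local time of $Z$ at zero. Put $\varsigma=0$ on $A_0^c$, and on $A_0$ put
$$
\varsigma=\inf\{s\ge0:\ Z_s\le-b\ \text{ or }\ \tfrac12\psi'(0+)\,\ell_s\ge\mathbf e\}. \tag{4.1}
$$
Our control is
$$
y_t=\bar y_t\,\mathbf 1_{\{v(t)<v_0e^{2\varsigma}\}} .
$$
The indicator depends only on $V$, $\mathbf e$ and the path of $B$ up to $v(t)$, so $y\in\mathcal Y$.

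*Step 3: feasibility.* If $v(t)<v_0$, then $\mathcal F_t^y$ is trivial and $\mathbf P(Y_t<0)\le\alpha/4$.

Otherwise write $v(t)=v_0e^{2s}$. Up to null sets, $\mathcal F_t^y$ is contained in the field generated by the events $\{\varsigma\le s'\}$, $s'\le s$. Given this larger field, the probability of $\{Y_t<0\}$ is:

- at most $(\alpha/4)/(1-q_0)\le\alpha/2$ on $\{\varsigma=0\}$, which equals $A_0^c$ a.s.;
- equal to $\beta$ on $\{\varsigma>s\}$, by the first assertion of Lemma A.2;
- equal to $\beta$ on $\{0<\varsigma\le s\}$, by its second assertion.

Thus $\mathbf P(Y_t<0\mid\mathcal F_t^y)\le\max(\alpha/2,\beta)<\alpha$.

*Step 4: the gain.* We have $y_t'\theta_t\ge|y_t|^2/2$ and $\|y\|_T^2\le v_1$. Itô's formula therefore gives
$$
\Delta(y)=\gamma\,\mathbf E\int_0^T\widetilde X_t^{\,\gamma}\Big(y_t'\theta_t-\frac{1-\gamma}2|y_t|^2\Big)dt
\ge\frac{\gamma^2}2\,\mathbf E\int_0^T\widetilde X_t^{\,\gamma}|y_t|^2\,dt .
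$$
By Lemma A.2 the event $\{\varsigma>s_1\}$ has probability $q_0e^{-ps_1}$. On it, $\ln\widetilde X_t\ge-a-b\sqrt{v_1}$ whenever $v(t)\ge v_0$. Consequently
$$
\Delta(y)\ge\frac{\gamma^2}2e^{-\gamma(a+b\sqrt{v_1})}(v_1-v_0)\,q_0e^{-ps_1}
=\exp\Big(-\kappa L+\frac k2\Theta\sqrt L+O(1)\Big).
$$
Since $L-\ln(1/\zeta)\to0$, the theorem holds with $c_1=k/3$. $\square$

### 4.3 Proof of Theorem 4

Let $y$ satisfy (3.6), and put $f(z)=\alpha-\mathbf 1_{\{z<0\}}$. Lemma A.3 provides a function $h$ and constants $c_0,C_0>0$ and $\nu\in(0,1)$, depending only on $\alpha$, such that
$$
0\le h'\le C_0,\qquad h''-zh'+\kappa h\le-\kappa\nu f\ \text{ a.e.},\qquad h\ge(1-\nu)f+c_0\min(z^+,1). \tag{4.2}
$$

*Step 1: the constraint at stopping times.* Extend $y$ by zero after $T$, and let $\mathcal G_t=\mathcal F_{t+}^y\subset\mathcal F_t$. Passing to a modification, we may assume that $y$ is $\mathcal G$-progressive. We claim that every $\mathcal G$-stopping time $\rho\le T$ satisfies
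$$
\mathbf E\big(f(Y_\rho)\mid\mathcal G_\rho\big)\ge0. \tag{4.3}
$$
Let $\rho_i=2^{-i}(\lfloor2^i\rho\rfloor+1)$ and $A\in\mathcal G_\rho$. Then $A\cap\{\rho_i=t\}\in\mathcal F_t^y$, so (3.6) gives $\mathbf P(A,\,Y_{\rho_i}<0)\le\alpha\mathbf P(A)$. Continuity of $Y$ and Fatou's lemma yield (4.3).

Define a scale, a clock, the rescaled state and the inverse clock by
$$
\varrho_t=\sqrt{a^2+\|y\|_t^2},\quad \Sigma_t=\ln\frac{\varrho_t}a,\quad Z_t=\frac{Y_t}{\varrho_t},\quad \rho(s)=\inf\{t:\Sigma_t\ge s\}\wedge T .
$$
Then $Z_0=1$, $d\Sigma_t=|y_t|^2dt/(2\varrho_t^2)$, and
$$
dZ_t=-Z_t\,d\Sigma_t+\frac{y_t'\theta_t-|y_t|^2/2}{\varrho_t}\,dt+\frac{y_t'\,dW_t}{\varrho_t}.
$$
Itô's formula applies to $h$ because $h'$ is Lipschitz. With (4.2) it gives
$$
dh(Z_t)\le-\kappa\,(h+\nu f)(Z_t)\,d\Sigma_t+C_0\frac{|y_t||\theta_t|}{\varrho_t}\,dt+h'(Z_t)\frac{y_t'\,dW_t}{\varrho_t}. \tag{4.4}
$$
Up to any time $\rho(s)$, the stochastic integral has bounded bracket and $\sup_t|Z_t|$ is integrable.

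Let $H$ be the $\mathcal G$-optional projection of $h(Z)$. By (4.2) and (4.3), both $H$ and the optional projection of $f(Z)=f(Y)$ are nonnegative. In the expectation of an integral against a continuous $\mathcal G$-adapted increasing process, the integrand may be replaced by its optional projection [8, Chapter VI]. So when we take expectations in (4.4) with nonnegative $\mathcal G$-optional weights, we may drop the term containing $f$ and replace $h(Z)$ by $H$ in the drift.

*Step 2: small values of $H$ are short-lived.* Fix $n>0$ and $K\ge K_0:=256(1+24C_0/c_0)^2$. Consider the nonincreasing process
$$
D_s=\exp\big(-K\|\theta\|_{\rho(s)}^2\big)\,\mathbf 1_{\{s\le\Sigma_T\wedge n\}} .
$$
For $0<\eta\le\eta_0:=c_0/256$ put $\tau=(64\eta/c_0)^2\le1/16$. We claim that
$$
\mathbf E\big[D_s\mathbf 1_{\{H_{\rho(s)}\le\eta\}}\big]\le4\,\mathbf E(D_s-D_{s+\tau}),\qquad s\ge0. \tag{4.5}
$$

Write $\rho=\rho(s)$, and let $\mathbf P_s$, $\mathbf E_s$ denote conditioning on $\mathcal G_\rho$. We work on the event $\{s\le\Sigma_T,\ H_\rho\le\eta\}\in\mathcal G_\rho$. Set
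$$
\rho'=\rho(s+\tau)\wedge\inf\{t\ge\rho:\ \|\theta\|_t^2\ge\|\theta\|_\rho^2+1/K\},\qquad
A=\{\Sigma_{\rho'}=s+\tau\}\in\mathcal G_{\rho'} .
$$
By the Cauchy–Schwarz inequality, $\int_\rho^{\rho'}|y_t||\theta_t|\varrho_t^{-1}dt\le\sqrt{2\tau/K}$. Apply (4.4) to $e^{\kappa(\Sigma_t-s)}h(Z_t)$ on $[\rho,\rho']$, and use (4.2) and (4.3) at $\rho'$. This gives
$$
c_0\,\mathbf E_s\min(Z_{\rho'}^+,1)\le\mathbf E_s\big[e^{\kappa(\Sigma_{\rho'}-s)}h(Z_{\rho'})\big]\le\eta+3C_0\sqrt{\tau/K}.
$$
Markov's inequality then yields
$$
\mathbf P_s\big(Z_{\rho'}\ge\sqrt\tau/8\big)\le\frac18+\frac{24C_0}{c_0\sqrt K}. \tag{4.6}
$$

On $A$, the increment $\|y\|_{\rho'}^2-\|y\|_\rho^2$ equals the nonrandom number $v=a^2e^{2s}(e^{2\tau}-1)$, and $\varrho_{\rho'}\le\sqrt{v/\tau}$. By the Dambis–Dubins–Schwarz theorem [12, Chapter V], on an extension of the space there is a Brownian motion $B$, independent of $\mathcal F_\rho$, such that $\int_\rho^{\rho'}y'\,dW=B_v$ on $A$. Thus
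$$
\big|Y_{\rho'}-(Y_\rho-v/2+B_v)\big|\le\sqrt{v/K}\quad\text{on }A .
$$
The event $A\cap\{0\le Z_{\rho'}<\sqrt\tau/8\}$ therefore confines $B_v/\sqrt v$ to an $\mathcal F_\rho$-measurable interval of length $1/8+2/\sqrt K$. Since $\varphi\le1/2$, its conditional probability is at most $1/16+1/\sqrt K$.

Combining this with (4.3) at $\rho'$ and with (4.6), we obtain
$$
\tfrac12\mathbf P_s(A)\le\mathbf P_s(A,\ Z_{\rho'}\ge0)\le\frac18+\frac1{16}+\frac{1+24C_0/c_0}{\sqrt K}\le\frac14 .
$$
Outside $A$, either $\Sigma_T<s+\tau$, or $\|\theta\|^2$ grows by at least $1/K$ between $\rho$ and $\rho(s+\tau)$. In both cases $D_{s+\tau}\le e^{-1}D_s$. Hence, on the event considered,
$$
\mathbf E_sD_{s+\tau}\le\tfrac12(1+e^{-1})D_s\le\tfrac34D_s .
$$
As $D$ is nonincreasing, (4.5) follows.

*Step 3: the moment bound.* Let $p=\kappa-\varepsilon$ with $0<\varepsilon<\kappa$. On $\Omega\times[0,\infty)$ consider the measure $d\mathbf M=e^{ps}D_s\,d\mathbf P\,ds$. Its total mass $\mathcal I$ is finite, because $D_s=0$ for $s>n$. On this space write $H$ for $H_{\rho(s)}$.

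Integrating (4.5) against $e^{ps}ds$ gives
$$
\mathbf M(H\le\eta)\le4\tau(1+\mathcal I)\le\frac{\eta^2}{2\eta_0^2}(1+\mathcal I),\qquad 0<\eta\le\eta_0 .
$$
Therefore
$$
\int H\,d\mathbf M\ge\frac{\eta_0}2(\mathcal I-1),\qquad
\int\frac{d\mathbf M}H=\int_0^\infty\mathbf M(H<\eta)\frac{d\eta}{\eta^2}\le\frac2{\eta_0}(1+\mathcal I). \tag{4.7}
$$

Now apply (4.4) with the weight $\Lambda_t=\exp(p\Sigma_t-K\|\theta\|_t^2)$ on $[0,\rho(n)]$. The terminal term has nonnegative expectation, so
$$
0\le h(1)-\varepsilon\,\mathbf E\int_0^{\rho(n)}\!\Lambda_tH_t\,d\Sigma_t
+\mathbf E\int_0^{\rho(n)}\!\Lambda_t\Big(C_0\frac{|y_t||\theta_t|}{\varrho_t}-K|\theta_t|^2H_t\Big)dt .
$$
The last bracket is at most $C_0^2|y_t|^2/(4K\varrho_t^2H_t)$, with $0/0=0$. The change of variable $s=\Sigma_t$ gives
$$
\varepsilon\int H\,d\mathbf M\le h(1)+\frac{C_0^2}{2K}\int\frac{d\mathbf M}H .
$$
Take $K=\varepsilon^{-1}\max(K_0,4C_0^2/\eta_0^2)$. Then (4.7) implies
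$$
\mathcal I\le3+\frac{4h(1)}{\varepsilon\eta_0}.
$$
On the other hand, $p\,\mathcal I\ge e^{-K\Theta^2}\big(\mathbf Ee^{p(\Sigma_T\wedge n)}-1\big)$. Letting $n\to\infty$ and using $\|y\|_T\le ae^{\Sigma_T}$, we obtain (3.8).

*Step 4: the gain.* As in [4], write
$$
\widetilde X_T^{\,\gamma}=\mathcal E_T(\gamma y)\,e^{\gamma F},\qquad
F=(y,\theta)_T-\frac{1-\gamma}2\|y\|_T^2\le\min\Big(\Theta\|y\|_T,\ \frac{\Theta^2}{2(1-\gamma)}\Big).
$$
Put $\xi=\min(\|y\|_T/\Theta,1)$. Then $e^{\gamma F}-1\le C'\xi$ with $C'=C'(\gamma,\Theta)$.

Let $T'=\inf\{t:\|y\|_t\ge\Theta\}\wedge T$. The variable $\xi$ is $\mathcal F_{T'}$-measurable and $\mathcal E(\gamma y)$ is a supermartingale. Also $\mathbf E\,\mathcal E_{T'}(\gamma y)^q\le e^{q^2\Theta^2/2}$ for $q>1$. By Hölder's inequality and $\xi\le1$,
$$
\Delta(y)\le C'\,\mathbf E\big[\mathcal E_{T'}(\gamma y)\,\xi\big]\le C'e^{q\Theta^2/2}\,(\mathbf E\xi^p)^{1-1/q}.
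$$
With $L=\ln(1/a)$ large, choose $q=\sqrt L/\Theta$ and $p=\kappa-1/q$. By (3.8), uniformly over feasible controls,
$$
\Delta(y)\le\exp\big(-\kappa L+(C+5/2)\,\Theta\sqrt L+O(\ln L)\big).
$$
This proves (3.9) with $c_2=C+3$. $\square$

## 5 Appendix

### A.1 Properties of the exponent (3.7)

For $0<p<1$ and small $\delta\ge0$ put
$$
\mathcal L_\delta\phi=\phi''+(\delta-z)\phi',\qquad m(z)=e^{\delta z-z^2/2},
$$
so that $(m\phi')'=m\,\mathcal L_\delta\phi$. We use two solutions of $\mathcal L_\delta\phi+p\phi=0$.

The first solution, $U$, has $U(0)=1$ and $U'(0)=0$. As long as $U(-z)>0$, the function $q(z)=U'(-z)/U(-z)$, $z\ge0$, satisfies
$$
q'=p+(z+\delta)q+q^2,\qquad q(0)=0. \tag{A.1}
$$
The solution of (A.1) is nonnegative and explodes in finite time. Hence $U$ has a largest negative zero, which we call $-b$. For $\delta=0$,
$$
U(z)={}_1F_1\Big(-\frac p2;\frac12;\frac{z^2}2\Big).
$$
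All nonconstant terms of this series are negative, so its only real zeros are $\pm b$.

The second solution is $N_p(z-\delta)$, where
$$
N_p(z)=\int_0^\infty\big(1-e^{-zt-t^2/2}\big)\,t^{-1-p}\,dt .
$$
Integration by parts gives $N_p''-zN_p'+pN_p=0$. Moreover $N_p(0)>0$, $N_p'>0$ and $N_p''<0$.

Define
$$
\psi(z)=\begin{cases}0,&z\le-b,\\ U(z),&-b\le z\le0,\\ N_p(z-\delta)/N_p(-\delta),&z\ge0,\end{cases}
$$
and
$$
I_-=\int_{-b}^0\psi m\,dz,\quad I_+=\int_0^\infty\psi m\,dz,\quad u=\frac{\psi m}{I_-+I_+},\quad \beta(p,\delta)=\frac{I_-}{I_-+I_+}.
$$
Integrating $(m\psi')'=-p\,m\psi$ on each side of zero gives
$$
pI_-=m(-b)\,U'(-b),\qquad pI_+=\psi'(0+). \tag{A.2}
$$

**Lemma A.1.** *The map $p\mapsto\beta(p,0)$ is a decreasing bijection from $(0,1)$ onto $(0,1/2)$, and (3.7) is the equation $\beta(\kappa,0)=\alpha$. There is $k=k(\alpha)>0$ such that $\beta(\kappa-k\delta,\delta)<\alpha$ for all sufficiently small $\delta>0$.*

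**Proof.** The zero $-b$ is simple. By the implicit function theorem, $b$ and $I_\pm$ are smooth in $(p,\delta)$ near each point $(p,0)$.

Comparison in (A.1) shows that $q$ is nondecreasing in $p$ and in $\delta$. Since $\psi(-z)=\exp(-\int_0^zq)$ for $0\le z<b$, the integral $I_-$ is nonincreasing in both parameters. As $p\to0$ we have $U\to1$ locally uniformly, so $I_-(p,0)\to\sqrt{\pi/2}$ by dominated convergence.

By (A.2),
$$
I_+(p,0)=\frac{N_p'(0)}{pN_p(0)}=\frac{\Gamma\big(\frac{1-p}2\big)}{\sqrt2\,\Gamma\big(1-\frac p2\big)}
=\frac1{\sqrt{2\pi}}\int_0^1t^{-(1+p)/2}(1-t)^{-1/2}\,dt .
$$
This increases strictly from $\sqrt{\pi/2}$ to infinity, which proves the first sentence of the lemma.

Finally, $I_+(p,\delta)=N_p'(-\delta)/(pN_p(-\delta))$ has a positive $\delta$-derivative at zero, because $N_p'(0)^2-N_p(0)N_p''(0)>0$. Hence $\partial_\delta\beta(\kappa,0)<0$. It suffices to choose $k>0$ with $\partial_\delta\beta-k\,\partial_p\beta<0$ at $(\kappa,0)$. $\square$

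### A.2 Properties of the stopping rule (4.1)

**Lemma A.2.** *Let $Z$ be the diffusion with generator $\mathcal L_\delta$ and initial density $u$. Define $\varsigma$ by (4.1), with $\mathbf e$ independent of $Z$. Then*
$$
\mathbf P(\varsigma>s,\ Z_s\in dz)=e^{-ps}u(z)\,dz .
$$
*Moreover, $Z_\varsigma$ takes values in $\{-b,0\}$, is independent of $\varsigma$, and $\mathbf P(Z_\varsigma=-b)=\beta$.*

**Proof.** Recall that $\psi(0)=1$, $\psi'(0-)=0$, and $\psi'$ is bounded. By the Itô–Tanaka formula, the process
$$
\exp\big(ps-\tfrac12\psi'(0+)\ell_s\big)\,\psi(Z_s),
$$
stopped when $Z$ reaches $-b$, is a martingale. Since $\psi(-b)=0$, this means
$$
\mathbf E_z[\psi(Z_s);\ \varsigma>s]=e^{-ps}\psi(z).
$$
The Ornstein–Uhlenbeck process $Z$ is reversible with respect to $m(z)\,dz$. Time reversal on $[0,s]$ changes neither $\ell_s$ nor the minimum of the path. Hence, for bounded measurable $\phi$,
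$$
\int\psi m\,\mathbf E_z[\phi(Z_s);\varsigma>s]\,dz=\int\phi\, m\,\mathbf E_z[\psi(Z_s);\varsigma>s]\,dz=e^{-ps}\int\phi\,\psi m\,dz .
$$
This is the first assertion.

The local time grows only at zero, so $Z_\varsigma\in\{-b,0\}$. The Markov property and the lack of memory of $\mathbf e$ give
$$
\mathbf P(\varsigma>s,\ Z_\varsigma=-b)=e^{-ps}\,\mathbf P(Z_\varsigma=-b),
$$
which is the independence.

Take a smooth $\phi$ with compact support in $(-\infty,0)$ and $\phi(-b)=1$. Dynkin's formula, integration by parts and (A.2) yield
$$
\mathbf P(Z_\varsigma=-b)=\frac1p\int_{-b}^0(\mathcal L_\delta\phi+p\phi)\,u\,dz=\frac{m(-b)\,U'(-b)}{p(I_-+I_+)}=\beta .\qquad\square
$$

### A.3 The test function

**Lemma A.3.** *There are a function $h$ with Lipschitz derivative and constants $c_0,C_0>0$ and $\nu\in(0,1)$, all depending only on $\alpha$, which satisfy (4.2).*

**Proof.** Take $(p,\delta)=(\kappa,0)$ in Section A.1. Let $\chi$ solve $\mathcal L_0\chi+\kappa\chi=0$ with $\chi(-b)=1$ and $\chi'(-b)=0$.

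We first show that $\chi>0$ on $[-b,0]$. The function $w=m(z\chi'-\chi)$ satisfies $w(-b)<0$ and $w'=(1-\kappa)\,z\,m\chi$. If $\chi$ had a first zero $z_1\le0$, this would give $w(z_1)<0$. But $w(z_1)=m(z_1)z_1\chi'(z_1)\ge0$, a contradiction.

It follows from $(m\chi')'=-\kappa m\chi$ that $\chi$ is strictly decreasing on $[-b,0]$. Thus
$$
\nu:=\alpha+(1-\alpha)\chi(0)\in(0,1).
$$
Define
$$
h(z)=f(z)\times\begin{cases}1-\nu,&z\le-b,\\ \chi(z)-\nu,&-b\le z<0,\\ \psi(z)-\nu,&z\ge0.\end{cases}
$$
This function is continuously differentiable at $-b$. At zero, both one-sided limits equal $\alpha(1-\alpha)(1-\chi(0))$.

The Wronskian $m(\chi U'-\chi'U)$ is constant. Comparing its values at $-b$ and $0$, and using (A.2), gives $-\chi'(0)=\kappa I_-$. Therefore
$$
h'(0-)=(1-\alpha)\kappa I_-=\alpha\kappa I_+=h'(0+),
$$
where the middle equality is (3.7). So $h'$ is continuous, nonnegative and bounded. Also $h''$ is bounded away from the points $-b$ and $0$, so $h'$ is Lipschitz.

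On $(-b,0)$ and $(0,\infty)$ we have $\mathcal L_0h+\kappa h=-\kappa\nu f$. On $(-\infty,-b)$ the left side equals $\kappa(1-\nu)f$, which is smaller than $-\kappa\nu f$ because $f<0$ there.

Finally, $h-(1-\nu)f$ vanishes for $z\le-b$ and equals $(1-\alpha)(1-\chi)\ge0$ on $[-b,0)$. For $z\ge0$ it equals $\alpha(\psi(z)-1)$. Since $\psi$ is increasing and concave there, this is at least $c_0\min(z,1)$ with $c_0=\alpha(\psi(1)-1)$. $\square$
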